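\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,cite}
\newcommand{\Xsafe}{\mathcal{X}_{\mathrm{safe}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Uf}{\mathcal{U}_{\mathrm{feas}}}
\newcommand{\hinv}{\hat h^{-1}}
\newcommand{\Lk}{L_{\Delta k}}
\newcommand{\Lh}{L_{\hat h^{-1}}}
\newcommand{\vcl}{v_{\mathrm{cl}}}

\begin{document}
\title{A Short Safety Proof for Contraction-Based Output Feedback Motion Planning via the Tracking Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Safety Proof for Output Feedback Motion Planning}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the correctness theorem for CORRT, the image-based motion planner of Chou, Ozay and Berenson: when its Lipschitz constants and its perception error bound are valid, every returned plan is tracked safely to the goal. First, we show that the estimate stays in its tube for as long as the state stays in the tracking tube. Next, we show that during this time the gap between the tracking radius and the tracking error decays at most exponentially. A positive gap therefore never closes. The tubes and the planner's checks are the original ones, and no virtual system, vector comparison theorem or smoothing is used. Finally, a scalar system shows that the original statement needs three qualifications, which we adopt. A start exactly on the boundary of the tracking tube needs a well-posed closed loop. The sensor noise matrix must be normalized. The third of the three proposed perception bounds can fail even when its constants are valid, so it must be verified or replaced, and we give a replacement.
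\end{abstract}

\section{Introduction}

A robot that steers from camera images can trust its learned perception module only near the training data. Whether it stays near that data depends on how well it tracks its plan, and this depends in turn on the perception. A safety proof for such a robot has to close this loop.

Chou, Ozay and Berenson \cite{corrt} address the problem with CORRT, a planner that surrounds each candidate trajectory with a tracking tube and an estimation tube. It accepts the trajectory only if the tubes pass collision checks and lie where the error bounds are trusted. Their main result \cite[Thm.~2]{corrt} is that a returned plan is executed safely and reaches the goal. Proving it raises two difficulties:
\begin{enumerate}
\item The tracking and estimation errors drive each other. The proof in \cite{corrt} imports two differential inequalities from contraction theory, one of them for an auxiliary virtual system. It bounds their geodesic integrals and applies a comparison theorem for quasi-monotone systems, after smoothing a discontinuous forcing term.
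\item The inequalities hold only on trusted domains. That proof checks, constant by constant, that the tubes lie in these domains. A continuation argument is still needed, since the state is known to be in the tubes only while the inequalities hold.
\end{enumerate}

We handle both by following one number, the \emph{margin} $m=\bar d_c-d_c$ between the radius of the tracking tube and the actual tracking error. Until the margin first vanishes, every coupling term can be replaced by its largest value on the planned tubes. These values are exactly the forcing terms of the planner's equations for the radii, so they cancel and leave $\dot m\ge-\lambda_c m$. A positive function with this property cannot reach zero. Our contributions are:
\begin{itemize}
\item A proof of CORRT correctness, for any perception bound that is valid on the tube, from two scalar estimates. It assumes no continuity of the controller or the image map and no uniqueness of solutions, unless the state starts on the tube's boundary.
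\item A direct verification of the first two perception bounds of \cite{corrt} and of a corrected third bound.
\item Counterexamples to the original statement with the uncorrected third bound, with a boundary start and non-unique solutions, and with an unnormalized noise matrix.
\end{itemize}

\section{Related Work}

First, this paper builds on contraction-based tubes. Control contraction metrics are due to Manchester and Slotine \cite{ccm}, who also paired them with observers \cite{ofb}. The minimum-norm controller and its analysis by the first variation formula appear in \cite{singh}. The planner, the tube equations and the constant $\Lk$ belong to \cite{corrt}, and we know of no other proof of that paper's theorem. Closest to our argument is the state feedback result of Sasfi, Zeilinger and K\"ohler \cite[Thm.~6]{sasfi}, which handles a locally valid metric by comparing derivatives at a first exit time. We integrate up to that time instead, and we include an observer. Maximizing a disturbance over the tube is done in \cite{knuth}, and passing an estimation bound to a tracking tube is done in discrete time in \cite{kohler}.

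Our proof also draws on barrier functions. The inequality $\dot m\ge-\lambda_c m$ is the exponential barrier condition \cite{kong,ames}, and passing from interior to boundary starts by a limit is a classical device. Neither is new here. Our observation is that the margin of CORRT satisfies this condition, and that this replaces the analysis of the coupled system. Conditions imposed only inside a closed set are known to be insufficient without some regularity \cite{konda}, as is circular assume-guarantee reasoning \cite{saoud}. Our second counterexample adapts the usual non-Lipschitz examples.

Finally, bounds on perception error from its slope near training points appear in \cite{dean}. The recent method of \cite{vsls} also certifies control from images, but for discrete-time systems and a different class of controllers.

\section{Preliminaries and Problem Statement}

The setting is that of \cite{corrt}. The state $x\in\mathbb{R}^{n_x}$ and the image $y$ obey
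\begin{equation}\label{eq:sys}
\dot x=f(x)+Bu+B_w(t)w_x(t),\qquad y=h(x,\theta)+B_yw_y(t).
\end{equation}
Here $f$ is $C^1$ with Jacobian $A$, and $\theta\in D_\theta$ is a known parameter. The disturbances are measurable, with $\|B_w\|\le1$, $\|w_x\|\le\bar w_x$ and $\|w_y\|\le\bar w_y$. A learned map $\hinv$ estimates the coordinates $C_rx$ picked out by a selection matrix $C_r$. Its error is $\epsilon(x,\theta)=\|\hinv(h(x,\theta),\theta)-C_rx\|$. The perception, the controller and the observer have trusted domains $D_r$, $D_c$ and $D_e$, which need not be open or convex.

\smallskip
\noindent\textbf{Definitions}: The control metric $M_c(x)$ is smooth and uniformly positive definite. It defines an inner product $\langle\cdot,\cdot\rangle_x$, a norm $|\cdot|_x$ and a complete Riemannian distance $d_c(\cdot,\cdot)$. As in the tube equations of \cite{corrt}, the observer metric $W_e=M_e^{-1}\succ0$ is constant, and we put $|v|_W=(v^\top W_ev)^{1/2}$. We write $\bar\lambda$ and $\underline\lambda$ for the largest and smallest eigenvalue, with a subscript for their supremum and infimum over a domain.

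\subsection{Controller and observer}

A plan is a solution of $\dot x^*=f(x^*)+Bu^*$ on $[0,T]$ with piecewise constant $u^*$. Fix a time, which we suppress. For $x\ne x^*$, let $\gamma$ be the minimizing geodesic from $x^*$ to $x$ that the controller selects, with unit tangents $\nu_0$ at $x^*$ and $\nu_1$ at $x$. Set
\begin{align*}
\Phi(x,v)&=\langle\nu_1,f(x)+B(u^*+v)\rangle_x-\langle\nu_0,\dot x^*\rangle_{x^*},\\
\Uf(x)&=\{v:\Phi(x,v)\le-\lambda_cd_c(x^*,x)\}.
\end{align*}
This is \cite[Eq.~(13)]{corrt} divided by $d_c(x^*,x)$. At $x=x^*$ every $v$ is feasible. Let $k(x)$ be the element of least norm in $\Uf(x)$. The robot applies $u=u^*+k(\hat x)$, where
\begin{equation}\label{eq:obs}
\dot{\hat x}=f(\hat x)+Bu+\tfrac\rho2M_eC_r^\top\big(\hinv(y,\theta)-C_r\hat x\big).
\end{equation}
The constant $\rho\ge0$ and the metric $W_e$ satisfy the observer contraction condition
\begin{equation}\label{eq:ocm}
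W_eA(p)+A(p)^\top W_e-\rho\,C_r^\top C_r\preceq-2\lambda_eW_e\qquad(p\in D_e).
\end{equation}
Let $\vcl$ be the element of $\Uf(x)$ nearest to $k(\hat x)$. The effect of feeding back $\hat x$ in place of $x$ is measured by
\[
\Delta k(\hat x,x)=\max_s\big|B\big(k(\hat x)-\vcl\big)\big|_{\gamma(s)},\qquad\text{so that }\Delta k(x,x)=0.
\]
The contraction conditions on $M_c$ serve to make $\Uf$ nonempty \cite{ccm,singh}. We will not need them, because the hypothesis of \cite{corrt} on $\Delta k$, which is (V1) below, already presupposes that $k$ and $\vcl$ exist wherever we use them.

\subsection{Problem statement}

Given initial radii $\bar d_c(0),\bar d_e(0)\ge0$ and a bounded measurable perception bound $\bar\epsilon(t)\ge0$, CORRT integrates
\begin{align}
\dot{\bar d}_c&=-\lambda_c\bar d_c+b_c,& b_c&=\bar\lambda_{D_c}(M_c)^{1/2}\,\bar w_x+\Lk\bar d_e,\label{eq:rc}\\
\dot{\bar d}_e&=-\lambda_e\bar d_e+b_e,& b_e&=\bar\lambda(W_e)^{1/2}\,\bar w_x+\tfrac\rho2\bar\lambda(M_e)^{1/2}\big(\Lh\sigma\bar w_y+\bar\epsilon\big).\label{eq:re}
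\end{align}
These are \cite[Eqs.~(19)--(20)]{corrt}, with any dependence of the perception bound on $\bar d_c$ kept inside $\bar\epsilon$. We allow any $\sigma\ge\|B_y\|$. The factor in \cite{corrt} is $\|B_y\|^{1/2}$ in Lemma~2 and $1$ in Eq.~(19). Both are admissible under the normalization $\|B_y\|\le1$, which can always be arranged by rescaling $w_y$.

The tracking tube and the tube of estimation errors are
\[
\Omega_c(t)=\{x:d_c(x^*(t),x)\le\bar d_c(t)\},\qquad E(t)=\{z:|z|_W\le\bar d_e(t)\}.
\]
For preset $\bar c,\bar e>0$, CORRT returns a plan only if, for all $t\in[0,T]$,
\begin{equation}\label{eq:checks}
\begin{gathered}
\bar d_c(t)\le\bar c,\qquad\bar d_e(t)\le\bar e,\qquad\Omega_c(t)\subseteq D_c\cap D_r\cap\Xsafe,\\
\Omega_c(t)+E(t)\subseteq D_c\cap D_e,\qquad\Omega_c(T)\subseteq\G,
\end{gathered}
\end{equation}
where $\Xsafe$ is the safe set and $\G$ is the goal. We use nothing else about the search. Validity of the estimates means the following.
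\begin{description}
\item[(V1)] If $x^*\in D_r\cap D_c\cap D_e$ and $d_c(x^*,x)\le\bar c$, then $\Delta k(\cdot,x)$ is defined on the ball $|\hat x-x|_W\le\bar e$ and is $\Lk$-Lipschitz there for the norm $|\cdot|_W$.
\item[(V2)] $\hinv(\cdot,\theta)$ is $\Lh$-Lipschitz on $\{h(x,\theta)+B_yw:x\in D_r,\ \|w\|\le\bar w_y\}$.
\item[(V3)] $\epsilon(x,\theta)\le\bar\epsilon(t)$ for all $t\in[0,T]$ and $x\in\Omega_c(t)$.
\end{description}
Conditions (V1) and (V2) are \cite[Eqs.~(15), (18)]{corrt}. We derive (V3) from the validity of the underlying constants in Sec.~\ref{sec:perception}.

An \emph{execution} is an absolutely continuous solution $(x,\hat x)$ of the closed loop \eqref{eq:sys}--\eqref{eq:obs}. Along it we write $z=\hat x-x$, $d_c(t)=d_c(x^*(t),x(t))$ and $d_e(t)=|z(t)|_W$. We call it \emph{well posed} if it is the only solution with its initial state and if, near the tubes, the closed-loop vector field is bounded, measurable in $t$ and continuous in $(x,\hat x)$. The problem is to show that executions starting in the tubes remain in $\Xsafe$ and end in $\G$.

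\section{Method}

We first bound both errors while the state is in its tube (Sec.~\ref{sec:errors}). We then verify the perception bounds (Sec.~\ref{sec:perception}) and conclude that the state never leaves the tube (Sec.~\ref{sec:main}). The proofs are in App.~\ref{app:proofs}. Throughout, the plan satisfies \eqref{eq:checks}.

\subsection{Bounding the errors inside the tracking tube}\label{sec:errors}

Subtracting \eqref{eq:sys} from \eqref{eq:obs} removes the control:
\begin{equation}\label{eq:z}
\begin{aligned}
\dot z&=f(x+z)-f(x)-\tfrac\rho2M_eC_r^\top C_rz+\xi,\\
\xi&=\tfrac\rho2M_eC_r^\top\big(\hinv(y,\theta)-C_rx\big)-B_ww_x.
\end{aligned}
\end{equation}
The estimation error can thus be studied along any curve in the tracking tube, however that curve was produced.

\begin{lemma}[Estimation error]\label{lem:est}
Assume (V2) and (V3). Let $x$ be a continuous curve with $x(t)\in\Omega_c(t)$ on $[0,\tau]$. Every solution of \eqref{eq:z} with $z(0)\in E(0)$ satisfies $z(t)\in E(t)$ on $[0,\tau]$.
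\end{lemma}

Once $z$ is in its tube, the controller's error acts as a disturbance of size at most $\Lk\bar d_e$. Equation \eqref{eq:rc} has budgeted for exactly this amount.

\begin{lemma}[Tracking margin]\label{lem:margin}
Assume (V1). If an execution has $x(t)\in\Omega_c(t)$ and $z(t)\in E(t)$ on $[0,\tau]$, then $m=\bar d_c-d_c$ satisfies $m(\tau)\ge e^{-\lambda_c\tau}m(0)$.
\end{lemma}

\subsection{Bounding perception error on the tube}\label{sec:perception}

Condition (V3) concerns the plan alone. Let $p_i=(x_i,\theta_i)\in D_r\times D_\theta$ be the training points, with errors $\epsilon_i=\epsilon(p_i)$.

\begin{lemma}[Perception bounds]\label{lem:perc}
Condition (V3) holds for any upper bound $\bar\epsilon_1$ of $\epsilon$ on $D_r\times D_\theta$. If $\epsilon$ is $L_p$-Lipschitz on that set, (V3) also holds for
\[
\bar\epsilon_2(t)=L_p\,\bar d_c(t)\big/\underline\lambda_{D_c}(M_c)^{1/2}+\min_i\big\{\epsilon_i+L_p\|(x^*(t),\theta)-p_i\|\big\}.
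\]
If moreover each point of each $\Omega_c(t)\times\{\theta\}$ is within $\R$ of a training point, it holds for
\[
\bar\epsilon_3^{\,+}(t)=L_p\R+\max\big\{\epsilon_i:\operatorname{dist}\big(p_i,\Omega_c(t)\times\{\theta\}\big)\le\R\big\}.
\]
\end{lemma}

The first two bounds are those of \cite{corrt}. In particular, substituting $\bar\epsilon_2$ into \eqref{eq:re} reproduces the off-diagonal entry of \cite[Eq.~(19)]{corrt}, so evaluating the bound at the planned radius does not enlarge the tubes. The original third bound $\bar\epsilon_3$ takes $\R$ to be the dispersion of the data and maximizes only over training states inside the tube. It can violate (V3), because the training point nearest to a state may lie outside the tube. The theorem below covers $\bar\epsilon_3$ whenever it does satisfy (V3).

\subsection{Correctness of the planner}\label{sec:main}

The conclusion of Lemma~\ref{lem:est} supplies the hypothesis of Lemma~\ref{lem:margin}. Applying them in this order, up to the first zero of the margin, shows that there is no such zero.

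\begin{theorem}[CORRT correctness]\label{thm:main}
Let a plan satisfy \eqref{eq:checks}, with radii given by \eqref{eq:rc}--\eqref{eq:re} for some $\sigma\ge\|B_y\|$, and assume (V1)--(V3). Consider an execution with $d_c(0)\le\bar d_c(0)$ and $d_e(0)\le\bar d_e(0)$. If $d_c(0)=\bar d_c(0)$, assume that it is well posed. Then
\[
d_c(t)\le\bar d_c(t)\quad\text{and}\quad d_e(t)\le\bar d_e(t)\qquad\text{for all }t\in[0,T].
\]
In particular, $x(t)\in\Xsafe$ on $[0,T]$ and $x(T)\in\G$.
\end{theorem}

\begin{remark}
The theorem is deterministic. If the constants are estimated from samples, its conclusion holds with at least the probability that (V1)--(V3) hold. As in \cite{corrt}, the result concerns returned plans and not the termination of the search.
\end{remark}

\section{Results: Why the Qualifications Are Needed}\label{sec:examples}

Theorem~\ref{thm:main} differs from the wording of \cite[Thm.~2]{corrt} in three places. We show on one scalar system that the conclusion can fail if any of the three is dropped.

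Take $\dot x=u+w_x$ with $w_x\equiv\bar w_x=1$, and $h(x)=x$ with no parameter $\theta$. Let $M_c=W_e=\lambda_c=\lambda_e=1$, $\rho=2$ and $D_c=D_e=\mathbb{R}$. Then \eqref{eq:ocm} holds and $k(x)=x^*-x$. Since $\Delta k(\hat x,x)$ is the distance from $k(\hat x)$ to $\Uf(x)$, (V1) holds with $\Lk=1$. In each example $\Lh\sigma\bar w_y+\bar\epsilon=1$, so the radii $\bar d_c\equiv\bar c=3$ and $\bar d_e\equiv\bar e=2$ solve \eqref{eq:rc}--\eqref{eq:re}.

The plan rests at $0$ on $[0,1]$ and then moves at constant speed to $-\frac12$ at $T=2$. It passes \eqref{eq:checks} for $\Xsafe=[-4,3]$, $\G=[-\frac72,\frac52]$ and any $D_r\supseteq[-4,3]$. Start from $x(0)=3$ and $\hat x(0)=1$. On $[0,1]$, the overshoot $a=x-3$ satisfies
\begin{equation}\label{eq:a}
\ddot a+2\dot a+a=x-\hinv(y)-1,\qquad a(0)=\dot a(0)=0,
\end{equation}
and the robot is unsafe whenever $a>0$.

\subsubsection{The original third bound}
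Let $\bar w_y=0$, $\hinv(y)=y/2$ and $D_r=[-4,4]$, with training states $-4,0,4$. Then $\epsilon(x)=|x|/2$, and the constants $L_p=\frac12$ and $\R=2$ are exact. The only training state in the tube is $0$, so $\bar\epsilon_3=L_p\R+0=1$. But \eqref{eq:a} gives $\ddot a(0)=\frac12$, and the robot leaves $\Xsafe$. The closed loop is affine, so nearby starts strictly inside both tubes fail as well.

\subsubsection{A boundary start without uniqueness}
Let $\bar w_y=0$, $D_r=[-4,3]$ and $\hinv(y)=y-1-\varphi(y-3)$, where $\varphi(a)=6a^{1/3}+6a^{2/3}+a$ for $a>0$ and $\varphi(a)=0$ otherwise. The constants $\bar\epsilon_1=\Lh=1$ are valid on $D_r$, and the vector field is continuous. Yet \eqref{eq:a} is solved both by $a=0$ and by the unsafe $a=t^3$.

\subsubsection{An unnormalized noise matrix}
Let $\hinv(y)=y$, $D_r=[-4,4]$, $\bar\epsilon_1=0$, $\Lh=1$, $B_y=4$ and $w_y\equiv-\bar w_y=-\frac12$. The choice $\sigma=\|B_y\|^{1/2}=2$ yields the radii above, while \eqref{eq:a} gives $\ddot a(0)=1$. The robot again leaves $\Xsafe$.

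\section{Discussion and Conclusion}

The correctness of CORRT rests on one fact: inside the tubes, the tracking margin decays at most exponentially. This decouples the two errors and keeps the state in the trusted domains at the same time. Since the proof only integrates inequalities that hold almost everywhere, it accepts discontinuous perception bounds and non-unique geodesics without extra steps.

The result shares the limits of the original. The observer metric is constant, $\theta$ is known, and the estimated constants are assumed to be correct. The car experiment of \cite{corrt} uses $\bar\epsilon_3$. Our counterexample does not show that the bound fails there, but certifying those plans by Theorem~\ref{thm:main} would require checking (V3) or recomputing the tubes with $\bar\epsilon_3^{\,+}$.

\appendix
\section{Proofs}\label{app:proofs}

We use twice that a nonnegative absolutely continuous function has derivative zero at almost every point where it vanishes.

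\begin{proof}[of Lemma~\ref{lem:est}]
Since $x\in\Omega_c\subseteq D_r$, (V2) and (V3) give $\|\hinv(y,\theta)-C_rx\|\le\Lh\sigma\bar w_y+\bar\epsilon$. As $|M_ev|_W^2=v^\top M_ev$ and $\|C_r\|\le1$, it follows that $|\xi|_W\le b_e$.

At almost every time with $d_e>\bar d_e$, put $\nu=z/d_e$. Then \eqref{eq:z} gives
\[
\dot d_e=\nu^\top W_e\dot z=\int_0^{d_e}\nu^\top\big(W_eA(x+s\nu)-\tfrac\rho2C_r^\top C_r\big)\nu\,ds+\nu^\top W_e\xi .
\]
For $s\le\bar d_e$ we have $x+s\nu\in\Omega_c+E\subseteq D_e$, so the integrand is at most $-\lambda_e$ by \eqref{eq:ocm}. For the remaining $s$ it is at most a constant $K$, since $A$ is continuous and $x,z$ are bounded on $[0,\tau]$. Hence
\[
\dot d_e\le-\lambda_e\bar d_e+K(d_e-\bar d_e)+b_e=\dot{\bar d}_e+K(d_e-\bar d_e).
\]
Thus $g=\max(d_e-\bar d_e,0)$ satisfies $\dot g\le Kg$ almost everywhere. Since $g(0)=0$, we get $g\equiv0$. \qed
\end{proof}

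\begin{proof}[of Lemma~\ref{lem:margin}]
By \eqref{eq:checks}, $x^*\in D_r\cap D_c\cap D_e$. So for any $x,z$ with $0<d_c(x^*,x)\le\bar c$ and $|z|_W\le\bar e$, (V1) gives $\Delta k(x+z,x)\le\Lk|z|_W$. Since $\vcl\in\Uf(x)$, Cauchy--Schwarz yields
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi\big(x,k(x+z)\big)&=\Phi(x,\vcl)+\big\langle\nu_1,B\big(k(x+z)-\vcl\big)\big\rangle_x\\
&\le-\lambda_cd_c(x^*,x)+\Lk|z|_W .
\end{aligned}
\end{equation}

The function $d_c(t)$ is absolutely continuous, because the distance is locally Lipschitz. The first variation formula \cite[Ch.~6]{lee} says that if a geodesic is deformed smoothly, with velocities $v_0,v_1$ at its ends, then its length changes at the rate $\langle\nu_1,v_1\rangle-\langle\nu_0,v_0\rangle$. Take $v_0=\dot x^*(t)$ and $v_1=\dot x(t)$. The length of the deformed curve at parameter $\delta>0$ is at least $d_c(t+\delta)-o(\delta)$, and at $\delta=0$ it equals $d_c(t)$. So at almost every time with $d_c>0$,
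\[
\dot d_c\le\Phi\big(x,k(\hat x)\big)+\langle\nu_1,B_ww_x\rangle_x\le-\lambda_cd_c+b_c ,
\]
where we used \eqref{eq:phi}, $d_e\le\bar d_e$ and $x\in D_c$. The bound $\dot d_c\le-\lambda_cd_c+b_c$ also holds at almost every zero of $d_c$, since $b_c\ge0$. Subtracting it from \eqref{eq:rc} gives $\dot m\ge-\lambda_cm$, so $e^{\lambda_ct}m(t)$ is nondecreasing. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:perc}]
Let $x\in\Omega_c(t)$. Then $x\in D_r$, which settles $\bar\epsilon_1$. For the other two bounds we use $\epsilon(x,\theta)\le\epsilon_i+L_p\|(x,\theta)-p_i\|$, valid for every $i$. A minimizing geodesic from $x^*$ to $x$ stays in $\Omega_c\subseteq D_c$, so $\|x-x^*\|\le\bar d_c/\underline\lambda_{D_c}(M_c)^{1/2}$. The triangle inequality then gives $\bar\epsilon_2$. Choosing $p_i$ within $\R$ of $(x,\theta)$ gives $\bar\epsilon_3^{\,+}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
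Safety and arrival at the goal follow from $d_c\le\bar d_c$ and \eqref{eq:checks}, so we only need the two error bounds.

\smallskip
\noindent\emph{Interior start.} Let $m(0)>0$, and suppose $m$ has a first zero $\tau$. On $[0,\tau]$ we have $x\in\Omega_c$, hence $z\in E$ by Lemma~\ref{lem:est}. Lemma~\ref{lem:margin} now gives $m(\tau)\ge e^{-\lambda_c\tau}m(0)>0$, a contradiction. So $m>0$ throughout, and Lemma~\ref{lem:est} gives $d_e\le\bar d_e$. The same argument applies on any subinterval of $[0,T]$.

\smallskip
\noindent\emph{Boundary start.} Let $m(0)=0$. By uniqueness, it suffices to find one solution with the given initial state that stays in the tubes.

Suppose first that $\bar d_c>0$ on $(0,T]$. Choose $t_j\downarrow0$ and $(x_j,z_j)\to(x(0),z(0))$ with $d_c(x^*(t_j),x_j)<\bar d_c(t_j)$ and $z_j\in E(t_j)$, by sliding $x(0)$ along a geodesic toward $x^*(t_j)$ and scaling $z(0)$. By Carath\'eodory's theorem \cite[Sec.~I.5]{hale}, a bounded vector field that is measurable in time and continuous in the state has local solutions, which extend while they remain in a compact subset of its domain. Solutions from $(x_j,z_j)$ at time $t_j$ stay in the compact tubes by the interior case, so they reach $T$. Extended as constants on $[0,t_j]$, they are uniformly Lipschitz, and a subsequence converges uniformly. The limit lies in the closed tubes, and it is a solution by dominated convergence.

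Otherwise, since $e^{\lambda_ct}\bar d_c$ is nondecreasing, the zero set of $\bar d_c$ is an interval $[0,t_0]$ with $t_0>0$. On it, \eqref{eq:rc} forces $\bar w_x=\Lk\bar d_e=0$. Fix $t\le t_0$ and $z\in E(t)$, and in \eqref{eq:phi} let $x\to x^*$ along the geodesic with initial unit tangent $\nu$. Continuity of the vector field gives $\langle\nu,Bk(x^*+z)\rangle_{x^*}\le0$ for every $\nu$, so $Bk(x^*+z)=0$. The solution of \eqref{eq:z} along $x=x^*$ stays in $E$ by Lemma~\ref{lem:est}. Together with $x=x^*$, it therefore solves the closed loop on $[0,t_0]$. If $t_0<T$, continue from $t_0$ as in the previous paragraph. \qed
\end{proof}

\end{document}
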